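\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\hgamma}{\hat\gamma}
\newcommand{\tgamma}{\tilde\gamma}
\newcommand{\htau}{\hat\tau}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{alg}{Procedure}

\title{Optimized Regression Discontinuity Designs\\ without Conditions on the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimax linear regression discontinuity estimator of Imbens and Wager applies to discrete, continuous and multivariate running variables. Its central limit theorem, however, assumes that no optimized weight dominates the others. We remove this assumption. For every distribution of the running variable for which the estimator is defined, a perturbation of the weights with negligible relative cost in risk gives asymptotic normality. For the original weights, a floor on the standard error gives uniformly valid confidence intervals at negligible relative cost in length. We also study when no modification is needed. If the distribution has a density component bounded below near the point of interest and is otherwise arbitrary, then the original estimator is asymptotically normal with up to eight running variables. With nine or more, both normality and coverage can fail. For $k\le7$ running variables and errors with three moments, the worst-case Berry--Esseen rate over these designs is exactly $n^{-(8-k)/(16+2k)}$. The rates follow from a maximum principle for least favorable functions that holds in every dimension.
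\end{abstract}

\section{Introduction}

Regression discontinuity designs go back to \citet{thistlethwaite1960}. They identify a causal effect by comparing units on the two sides of a treatment boundary \citep{hahn2001}. In applications, the running variable may be continuous, rounded or heaped, and it may have several coordinates. \citet{imbens2019} proposed one method for all of these cases: bound the curvature of the response, and compute numerically the linear estimator with the smallest worst-case mean-squared error.

The guarantee for this method is less general than the method itself. Its main theorem assumes that the optimized weights are diffuse. These weights solve a convex program with no known closed form, and the theorem does not say for which designs the assumption holds.

In this paper, we show that the assumption can fail, and that valid inference is nevertheless possible in every design at no first-order cost. We also prove the assumption from local conditions on the design, with sharp rates.

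\subsection{Optimized Inference with a Condition on the Weights}

We observe independent and identically distributed pairs $(X_i,Y_i)\in\RR^k\times\RR$, $i=1,\dots,n$. Treatment is $W_i=1\{X_i\in\acal\}$ for a Borel set $\acal$, and $Y_i=\mu_{W_i}(X_i)+\varepsilon_i$ with $\EE[\varepsilon_i\mid X_i]=0$. The target is $\tau(c)=\mu_1(c)-\mu_0(c)$ at a given point $c$. We call the law $P$ of $X_i$, together with $\acal$, the \emph{design}.

For $B>0$, let $\ff_B$ be the set of functions on $\RR^k$ with $B$-Lipschitz gradient. By mollification, this class gives the same worst-case bias as the constraint $\|\nabla^2\mu_w\|\le B$. Fix $q\in(2,3]$. Let $\qq$ be the set of conditional laws of $Y_i$ given $X_i$ such that
\[
\mu_0,\mu_1\in\ff_B,\qquad \sigma_i^2:=\operatorname{Var}[Y_i\mid X_i]\ge\sigma_{\min}^2>0,\qquad \EE[|\varepsilon_i|^q\mid X_i]\le C_q .
\]

The weights are computed with working variances $v_i=v(X_i)$, where $v$ takes values in a fixed interval $[v_-,v_+]\subset(0,\infty)$. Our guarantees hold uniformly over $v$. They thus cover both the choice $v_i=\sigma_i^2$ analyzed by \citet{imbens2019} and a misspecified constant. The estimator is $\htau=\sum_i\hgamma_iY_i$, where $\hgamma$ minimizes
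\begin{equation}
\label{eq:objective}
R(\gamma)=\sum_{i=1}^n v_i\gamma_i^2+I(\gamma)^2,\qquad
I(\gamma)=\sup_{\mu_0,\mu_1\in\ff_B} b(\gamma),
\end{equation}
and $b(\gamma)=\sum_i\gamma_i\mu_{W_i}(X_i)-\tau(c)$ is the conditional bias. We write
\[
s^2(\gamma)=\sum_{i=1}^n\gamma_i^2\sigma_i^2,\qquad
N(\gamma)=\frac{\sum_i\gamma_i^2}{\max_i\gamma_i^2}
\]
for the conditional variance and the effective number of observations. The error of the Gaussian approximation is
\[
\Delta(\gamma)=\sup_{\qq}\sup_{x\in\RR}\left|\PP\left[\frac{\sum_i\gamma_iY_i-\tau(c)-b(\gamma)}{s(\gamma)}\le x\;\middle|\;X_1,\dots,X_n\right]-\Phi(x)\right|.
\]
Without an argument, $R$, $b$, $s$, $N$ and $\Delta$ are evaluated at $\hgamma$. We also set $\lambda=I(\hgamma)$.

The Berry--Esseen inequality \citep[Theorem 5.7]{petrov1995} bounds the Kolmogorov distance above by an absolute constant times $\sum_i|\gamma_i|^q\,\EE[|\varepsilon_i|^q\mid X_i]/s^q(\gamma)$. Hence
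\begin{equation}
\label{eq:be}
\Delta(\gamma)\le C\,N(\gamma)^{-(q-2)/2}.
\end{equation}
Theorem 1 of \citet{imbens2019} states that $\htau$ is asymptotically Gaussian \emph{provided that}
\begin{equation}
\label{eq:cond}
N\to_p\infty .
\end{equation}
This justifies the interval
\begin{equation}
\label{eq:ci}
\htau\pm l_\alpha(\lambda,s),\qquad l_\alpha(\lambda,s)=\min\{l:\PP[|\lambda+sZ|\le l]\ge1-\alpha\},\quad Z\sim\nn(0,1).
\end{equation}

\subsection{Optimized Inference with Arbitrary Designs}

We strengthen this theorem in two ways, and then show where the strengthening must stop.

First, Theorem \ref{theo:all} needs no regularity condition on the design. The support of $P$ may be unbounded, fractal or lower-dimensional, and $\tau(c)$ may be point or partially identified. In all cases, each observation makes a negligible contribution to the risk $R$. This is weaker than \eqref{eq:cond}, which compares each observation with the variance alone. It suffices for inference after a small change to either the weights or the standard error.

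Second, Theorem \ref{theo:rates} proves \eqref{eq:cond} itself from conditions on $P$ near $c$. Suppose that $P$ has a density component bounded below near $c$, and that both arms contain a cone with vertex $c$. Then $N\gtrsim n^{(8-k)/(8+k)}$ for $k\le7$, whatever heaps or other singular components are present. If $P$ has a density near $c$ that is also bounded above, then $N\asymp n^{4/(4+k)}$ for every $k$.

Theorem \ref{theo:sharp} shows that the first rate is sharp. It also gives fixed designs in which the 95\% interval \eqref{eq:ci} covers with probability below 91\% along a subsequence of sample sizes. The original theorem is therefore false if \eqref{eq:cond} is simply deleted.

\subsection{Related Work}

The duality between minimax linear weights and least favorable functions is due to \citet{donoho1994}. \citet{armstrong2018} apply it to regression discontinuities. They obtain asymptotic validity with non-Gaussian errors for a continuous univariate design under Taylor-class restrictions, where the weights have an explicit form. \citet{gao2018} derives the optimal univariate boundary kernel under a second-derivative bound in the white noise model.

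Two papers are closest to ours. \citet{armstrong2021} verify the Lindeberg condition for minimax weights that estimate average treatment effects under Lipschitz smoothness. We borrow their idea that a large weight must be shared by nearby observations. \citet{ghosh2025} prove coverage for an optimized regression discontinuity estimator without assuming \eqref{eq:cond}. Their theorem concerns third-order smoothness and one running variable with a positive density at the cutoff. We are not aware of an earlier result for \eqref{eq:objective} that covers arbitrary designs, verifies \eqref{eq:cond} with several running variables, or gives sharp rates for $N$.

For local linear weights, \citet{kolesar2018} and \citet{noack2024} establish bias-aware inference that allows for discrete running variables. \citet{noack2026} give high-level conditions for clustered data that accommodate optimized weights, and low-level conditions for local linear regression. \citet{athey2018} obtain diffuse weights by capping them within the optimization. \citet{hirshberg2021} and \citet{kong2025} study minimax weights for functionals with a square-integrable Riesz representer, which $\tau(c)$ does not have.

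Our maximum principle uses two known tools for functions with Lipschitz gradient. One is the compatibility inequality of \citet{wells1973}. The other is the insertion lemma of \citet{ilmanen1993}, also studied by \citet{bernard2010}. We use its proof by convex envelopes, following \citet{fathi2010} and \citet{azagra2018}.

\section{Formal Considerations}

\subsection{Uniform Inference for Every Design}

Let $S_w$ be the support of the measure $\PP[X_i\in\cdot\,,\,W_i=w]$. We assume only that
\begin{equation}
\label{eq:feasible}
c\text{ lies in the affine hull of }S_w\text{ for }w=0,1.
\end{equation}
Without \eqref{eq:feasible}, every linear estimator has infinite worst-case bias. With it, $\hgamma$ is almost surely well defined for all large $n$.

Let $\hat\varepsilon_i$ be the residuals from the least-squares regression of $Y_i$ on $(1,X_i,W_i,W_iX_i)$. Following \citet{imbens2019}, estimate the variance by $\hat s^2=\sum_i\hgamma_i^2\hat\varepsilon_i^2$. We put a floor $s_0$ under this standard error:
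\begin{equation}
\label{eq:floor}
m=\max_i\sqrt{v_i}\,|\hgamma_i|,\qquad s_0=m\log\frac{\sqrt R}{m},\qquad
\mathcal I_\alpha=\htau\pm l_\alpha\big(\lambda,\max\{\hat s,s_0\}\big).
\end{equation}

\begin{theo}
\label{theo:all}
Fix any $k\ge1$ and any design satisfying \eqref{eq:feasible}. For almost every sequence $X_1,X_2,\dots$, the following hold conditionally on that sequence and uniformly over $\qq$.
\begin{enumerate}
\item[(a)] We have $m/\sqrt R\to0$ and $s\to0$.
\item[(b)] The Wasserstein-1 distance between the law of $\htau-\tau(c)$ and $\nn(b,s^2)$ is $o(\sqrt R)$.
\item[(c)] There are weights $\tgamma$, computable from $\hgamma$, $v$ and the $X_i$, with $R(\tgamma)/R\to1$, $N(\tgamma)\to\infty$ and $s(\tgamma)\to0$. In particular,
\[
\Big(\sum_i\tgamma_iY_i-\tau(c)-b(\tgamma)\Big)\Big/s(\tgamma)\Rightarrow\nn(0,1).
\]
\item[(d)] For $0<\alpha<1/2$,
\[
\liminf_{n\to\infty}\ \inf_{\qq}\ \PP[\tau(c)\in\mathcal I_\alpha\mid X_1,\dots,X_n]\ge1-\alpha .
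\]
Moreover, the length of $\mathcal I_\alpha$ is $1+o_P(1)$ times that of the interval $\htau\pm l_\alpha(\lambda,\hat s)$ without the floor.
\end{enumerate}
\end{theo}

By Fatou's lemma, the coverage guarantee also holds unconditionally. All costs are measured relative to $R$. The theorem therefore applies at whatever rate of convergence the design permits.

\subsection{A Maximum Principle for the Weights}

To obtain \eqref{eq:cond} from local assumptions, we must rule out large weights in regions where nothing is assumed about $P$. The next result does so in finite samples.

\begin{prop}
\label{prop:max}
For any $X_1,\dots,X_n$ with $R<\infty$, there are $f_0,f_1\in\ff_B$ such that
\begin{equation}
\label{eq:max}
v_i\hgamma_i=(2W_i-1)\,\lambda f_{W_i}(X_i),\qquad
\sup_{x\in\RR^k}|f_w(x)|=f_w(c)+\frac{|\nabla f_w(c)|^2}{2B},
\end{equation}
and such that $(\mu_0,\mu_1)=(f_0,-f_1)$ attains the worst-case bias $\lambda$.
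\end{prop}

The first identity is the usual duality. The second is new, to our knowledge. It shows that the values and slopes of the least favorable functions at $c$ control every weight in the sample.

\subsection{Rates of Gaussian Approximation}

\begin{assu}
\label{assu:mass}
For each $w\in\{0,1\}$ there are closed balls $D_{w0},\dots,D_{wk}\subset\RR^k\setminus\{0\}$ such that no hyperplane meets all $k+1$ of them. For some $d,\kappa>0$,
\[
\PP[X_i\in c+rD_{wj},\,W_i=w]\ge\kappa r^d\qquad\text{for all }w,\ j\text{ and }0<r\le1 .
\]
\end{assu}

The leading case is $d=k$. It applies if each arm contains a truncated open cone with vertex $c$ on which $P$ dominates a multiple of Lebesgue measure. This allows for corners, as in designs with two test-score cutoffs, and for Lipschitz geographic boundaries. Other values of $d$ cover densities that vanish or diverge like $|x-c|^{d-k}$. The assumption places no upper bound on $P$ and no restriction on it away from $c$.

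\begin{theo}
\label{theo:rates}
Suppose that Assumption \ref{assu:mass} holds.
\begin{enumerate}
\item[(a)] Let $d<8$ and $N_*=n^{(8-d)/(8+d)}$. With probability at least $1-Ce^{-N_*/C}$,
\[
N\ge N_*/C\qquad\text{and}\qquad\Delta\le CN_*^{-(q-2)/2}.
\]
\item[(b)] Let $d>0$ be arbitrary, and suppose also that $\PP[|X_i-c|\le r]\le\kappa'r^d$ for $r\le1$. Then the conclusion of (a) holds with $N_*=n^{4/(4+d)}$, and on the same event $N\le CN_*$.
\item[(c)] If $d=8$ and the design is fixed, then $N\to_p\infty$ and $\Delta\to_p0$.
\end{enumerate}
The constant $C$ depends on the design only through $k$, $d$, $\kappa$, the balls $D_{wj}$ and, in (b), $\kappa'$.
\end{theo}

Take $q=3$ and $d=k$. With a bounded density, the rates for $\Delta$ are $n^{-2/5}$ for one running variable and $n^{-1/3}$ for two. With arbitrary heaping they are $n^{-7/18}$ and $n^{-3/10}$.

The number eight comes from two bounds in the proof. If the larger supremum in \eqref{eq:max} is of order $h^2$, then at least of order $nh^d$ observations have weights comparable to the largest one. The largest weight is also $O(h^4)$, while $\sum_i\hgamma_i^2\ge1/n$, so $N\gtrsim1/(nh^8)$. The two bounds meet at $h=n^{-2/(8+d)}$.

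\subsection{Sharpness and Failure of Coverage}

The lower bounds already hold for a flat boundary. Take $c=0$, $\acal=\{x:x_1\ge0\}$, $B=1$ and $v\equiv1$, and let $\sigma_{\min}\le1$ and $C_q\ge2$. Let $P^\circ$ have density proportional to $|x|^{d-k}$ on the unit ball. All laws $P\ge P^\circ/2$ satisfy Assumption \ref{assu:mass} with the same constants. In the examples below, the errors have known variance one.

\begin{theo}
\label{theo:sharp}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Let $0<d\le8$ and $N_*=n^{(8-d)/(8+d)}$. There are laws $P_n\ge P^\circ/2$ under which
\[
N\le CN_*\qquad\text{and}\qquad\Delta\ge N_*^{-1/2}/C .
\]
This event has probability tending to one if $d<8$, and bounded away from zero if $d=8$.
\item[(b)] Let $d>8$. There are a single law $P\ge P^\circ/2$, a single bounded error distribution independent of $X_i$, and sample sizes $n_j\to\infty$ along which \eqref{eq:cond} fails and $(\htau-\tau(c)-b)/s$ is not asymptotically Gaussian. Along these sample sizes,
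\[
\limsup_{j\to\infty}\ \inf_{\mu_0,\mu_1\in\ff_1}\PP\big[\tau(c)\in\htau\pm l_{0.05}(\lambda,s)\big]\le1-\frac1{4e}<0.91 .
\]
\end{enumerate}
\end{theo}

Thus Theorem \ref{theo:rates}(a) gives the exact worst-case order of $N$, and of $\Delta$ when $q=3$. A lower bound on the density guarantees normality uniformly over designs if and only if $k\le7$. It guarantees normality for each fixed design if and only if $k\le8$. Part (b) also applies to a single running variable that has little mass near the cutoff.

\section{Floored Intervals in Practice}

The interval \eqref{eq:floor} requires no optimization beyond \eqref{eq:objective}.

\begin{alg}
Given a curvature bound $B$ and a level $\alpha$:
\begin{enumerate}
\item Choose working variances without using the outcomes $Y_1,\dots,Y_n$, for example a constant from a pilot sample.
\item Minimize \eqref{eq:objective}, and record $\hgamma$, $\lambda$ and $R$.
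\item Compute $\htau$, the standard error $\hat s$ and the floor $s_0$.
\item Report $\mathcal I_\alpha$ as in \eqref{eq:floor}.
\end{enumerate}
\end{alg}

In familiar designs the floor does not bind. For a fixed design, the proof of Theorem \ref{theo:all} shows that $R$ is bounded and that $\hat s\ge(1-o_P(1))s$ whenever $N\to\infty$. Also $m\gtrsim1/n$, because the treated weights sum to one. Hence $s_0/s=O(N^{-1/2}\log n)$, and the floor is inactive with probability tending to one when $N/\log^2n\to_p\infty$.

This covers the settings of Theorem \ref{theo:rates}(a) and (b). It also covers designs with finite support. There, tied observations share a weight, so $N$ is at least the smallest cell count.

\section{Discussion}

The optimized estimator supports uniformly valid inference for every design in which it is defined. A dominant observation can invalidate the Gaussian approximation, but only when the variance is negligible relative to the squared bias bound. Guarding against this case therefore costs nothing to first order. We close with the limits of these results.

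\paragraph{Designs that change with the sample size}
Theorem \ref{theo:all} is uniform over outcome distributions, but it fixes the design. Parts (a) and (b) of Theorem \ref{theo:rates} are uniform over both.

\paragraph{Partial identification}
Theorem \ref{theo:all} covers designs with a gap around $c$. There $R$ does not vanish, so its useful conclusions are parts (c) and (d). We have not determined the sharp conditions for \eqref{eq:cond} in such designs.

\paragraph{Tuning on the same outcomes}
Like the theorem they extend, our results take the weights to be functions of the running variables. They do not cover values of $B$ or $v$ estimated from the same outcomes.

\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2018)]{armstrong2018}
T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.

\bibitem[Armstrong and Koles\'ar(2021)]{armstrong2021}
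T.~B. Armstrong and M.~Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89:1141--1177, 2021.

\bibitem[Athey et~al.(2018)]{athey2018}
S.~Athey, G.~Imbens, and S.~Wager. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B}, 80:597--623, 2018.

\bibitem[Azagra et~al.(2018)]{azagra2018}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274:3003--3032, 2018.

\bibitem[Bernard(2010)]{bernard2010}
P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124:221--229, 2010.

\bibitem[Donoho(1994)]{donoho1994}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.

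\bibitem[Fathi and Zavidovique(2010)]{fathi2010}
A.~Fathi and M.~Zavidovique. Ilmanen's lemma on insertion of $C^{1,1}$ functions. \emph{Rend. Semin. Mat. Univ. Padova}, 124:203--219, 2010.

\bibitem[Gao(2018)]{gao2018}
W.~Y. Gao. Minimax linear estimation at a boundary point. \emph{J. Multivariate Anal.}, 165:262--269, 2018.

\bibitem[Ghosh et~al.(2025)]{ghosh2025}
A.~Ghosh, G.~Imbens, and S.~Wager. PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907, 2025; revised 2026.

\bibitem[Hahn et~al.(2001)]{hahn2001}
J.~Hahn, P.~Todd, and W.~van~der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69:201--209, 2001.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227, 2021.

\bibitem[Ilmanen(1993)]{ilmanen1993}
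T.~Ilmanen. The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.}, 54(1):193--204, 1993.

\bibitem[Imbens and Wager(2019)]{imbens2019}
G.~Imbens and S.~Wager. Optimized regression discontinuity designs. \emph{Rev. Econ. Stat.}, 101:264--278, 2019. arXiv:1705.01677.

\bibitem[Koles\'ar and Rothe(2018)]{kolesar2018}
M.~Koles\'ar and C.~Rothe. Inference in regression discontinuity designs with a discrete running variable. \emph{Amer. Econ. Rev.}, 108:2277--2304, 2018.

\bibitem[Kong(2025)]{kong2025}
J.~Kong. On the asymptotics of the minimax linear estimator. arXiv:2510.16661, 2025.

\bibitem[Noack and Rothe(2024)]{noack2024}
C.~Noack and C.~Rothe. Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica}, 92:687--711, 2024.

\bibitem[Noack et~al.(2026)]{noack2026}
C.~Noack, T.~Olma, and C.~Rothe. Inference in regression discontinuity designs with clustered data. arXiv:2603.18870, 2026.

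\bibitem[Petrov(1995)]{petrov1995}
V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem[Thistlethwaite and Campbell(1960)]{thistlethwaite1960}
D.~L. Thistlethwaite and D.~T. Campbell. Regression-discontinuity analysis: An alternative to the ex post facto experiment. \emph{J. Educ. Psychol.}, 51:309--317, 1960.

\bibitem[Wells(1973)]{wells1973}
J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8:135--152, 1973.

\end{thebibliography}

\section{Appendix: Proofs}

After translating $X$ and rescaling $Y$, we may take $c=0$ and $B=1$. Write $\ff=\ff_1$.

\subsection{Duality}

Let $a_i=(2W_i-1)\hgamma_i$. For pairs of functions $f=(f_0,f_1)$ and $g=(g_0,g_1)$, define
\[
T(g)=g_0(0)+g_1(0),\qquad \langle f,g\rangle=\sum_i\frac{f_{W_i}(X_i)g_{W_i}(X_i)}{v_i},\qquad\|g\|^2=\langle g,g\rangle .
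\]
The bias at $(\mu_0,\mu_1)=(g_0,-g_1)$ is $T(g)-\sum_ia_ig_{W_i}(X_i)$, and $\lambda$ is its supremum over $g\in\ff^2$. One arm has no observation at $0$, so a narrow bump function shows that $\lambda>0$.

The worst-case bias is finite exactly when $\sum_{W_i=w}a_i=1$ and $\sum_{W_i=w}a_iX_i=0$ for both $w$. On this affine set, it equals the maximum of $-\sum_ia_ig_{W_i}(X_i)$ over pairs in $\ff^2$ with zero value and gradient at $0$. The vectors of sample values of these pairs form a compact convex set.

The first-order condition for \eqref{eq:objective} thus gives $v_ia_i=\lambda g_{W_i}(X_i)+\ell_{W_i}(X_i)$, for a maximizing pair $g$ and affine functions $\ell_w$. Set $f=g+\ell/\lambda\in\ff^2$. This pair also attains the worst-case bias, and so
\begin{equation}
\label{eq:dual}
v_ia_i=\lambda f_{W_i}(X_i),\qquad T(f)=\lambda(1+\|f\|^2),\qquad R=\lambda^2(1+\|f\|^2).
\end{equation}
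In particular, $\lambda\le\sqrt R\le T(f)$ and $R=\lambda T(f)$. The definition of $\lambda$ gives
\begin{equation}
\label{eq:vi}
T(g)\le\lambda(1+\langle f,g\rangle),\quad\text{equivalently}\quad \lambda\langle f,f-g\rangle\le T(f)-T(g),\qquad g\in\ff^2 .
\end{equation}
By scaling and the Cauchy--Schwarz inequality, for every $t>0$,
\begin{equation}
\label{eq:modulus}
T(g)^2\le R\,(t^2+\|g\|^2),\qquad g\in\ff_t^2 .
\end{equation}

\subsection{Proof of Theorem \ref{theo:all}}

Almost surely, $X_i\in S_{W_i}$ for all $i$, and every open set meeting $S_w$ contains infinitely many $X_i$ with $W_i=w$. Fix such a sequence. Constants in this proof may depend on it. To obtain uniformity, we let $v$ and the outcome law vary arbitrarily with $n$.

\paragraph{Part (a)}
By \eqref{eq:feasible}, the affine hull $V_w$ of $S_w$ is a linear subspace. Composing $f_w$ with the orthogonal projection onto $V_w$ preserves \eqref{eq:dual} and membership in $\ff$. We may therefore assume that $\nabla f_w(0)\in V_w$. Put $\beta=(1+\|f\|^2)^{-1/2}$ and $\varphi=\beta f\in\ff_\beta^2$. Then
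\begin{equation}
\label{eq:normalized}
\beta^2+\|\varphi\|^2=1,\qquad T(\varphi)=\sqrt R,\qquad \frac{m^2}{R}=\max_i\frac{\varphi_{W_i}(X_i)^2}{v_i}.
\end{equation}

Fix finitely many sample points in arm $w$ that affinely span $V_w$. For large $n$, we have $|\varphi_w|\le\sqrt{v_+}$ at these points. The function $\varphi_w$ differs from its tangent plane at $0$ by at most $|x|^2/2$. It follows that
\begin{equation}
\label{eq:bounded}
|\varphi_w(0)|+|\nabla\varphi_w(0)|\le C .
\end{equation}
In particular, $R$ is bounded.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $\varphi$ converges locally uniformly to some $\varphi^\infty\in\ff^2$. The limit $\varphi_w^\infty$ vanishes on $S_w$. Otherwise $|\varphi_w|$ would be bounded below on an open set containing a diverging number of observations from arm $w$, contradicting $\|\varphi\|\le1$. Thus, for each fixed $r$,
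\begin{equation}
\label{eq:near}
\max_{i\le n:\,|X_i|\le r}|\varphi_{W_i}(X_i)|\to0 .
\end{equation}

For the remaining observations, take a smooth $\zeta:\RR\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $r\ge3$, let $\chi(x)=\zeta(\log|x|/\log r)$, with $\chi(0)=1$. This function equals one on the unit ball. Outside that ball, using \eqref{eq:bounded},
\[
|\nabla\chi|\le\frac{C}{|x|\log r},\qquad\|\nabla^2\chi\|\le\frac{C}{|x|^2\log r},\qquad|\varphi_w|\le C|x|^2,\qquad|\nabla\varphi_w|\le C|x| .
\]
The product rule gives $\chi\varphi\in\ff_{\beta+\eta}^2$ with $\eta=C/\log r$. Since $T(\chi\varphi)=\sqrt R$, \eqref{eq:modulus} and \eqref{eq:normalized} yield
\[
1\le(\beta+\eta)^2+\|\chi\varphi\|^2\le1+2\eta+\eta^2-\sum_{|X_i|>r}\frac{\varphi_{W_i}(X_i)^2}{v_i}.
\]
Together with \eqref{eq:near}, this shows that $\limsup_n m^2/R\le2\eta+\eta^2$. Letting $r\to\infty$ proves that $m/\sqrt R\to0$.

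Next, let $\omega$ be the supremum of $T(g)$ over pairs $g\in\ff^2$ with $g_w=0$ on $S_w$. By \eqref{eq:vi}, $\omega\le\lambda\le\sqrt R$. Along each convergent subsequence above, $\sqrt R\to T(\varphi^\infty)\le\omega$. Hence both $\lambda$ and $\sqrt R$ tend to $\omega$, and $s^2\le C(R-\lambda^2)\to0$.

\paragraph{Part (b)}
By Chebyshev's inequality, the standardized distribution function differs from $\Phi(x)$ by at most $\min\{\Delta,x^{-2}\}$. Integrating and using \eqref{eq:be}, the Wasserstein distance is at most
\[
4s\sqrt\Delta\le Cs^{(4-q)/2}m^{(q-2)/2}.
\]
This is $o(\sqrt R)$, because $s\le C\sqrt R$ and $m=o(\sqrt R)$.

\paragraph{Part (c)}
Part (a) implies that
\begin{equation}
\label{eq:between}
s_0/m\to\infty,\qquad s_0/\sqrt R\to0 .
\end{equation}
Let $L$ be the largest integer such that some ball of radius $L^{-1/4}$ contains at least $L$ treated observations. Then $L\to\infty$. Select $L$ such observations, and consider the polytope of vectors $u\in[-1,1]^L$ with $\sum_iu_i=0$ and $\sum_iu_iX_i=0$. Any vertex has at least $L-k-1$ coordinates equal to $\pm1$.

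Take a vertex and extend it by zeros. Rescale it and choose its sign so that $\|u\|_2=1$ and $u\cdot\hgamma\ge0$. Then $\|u\|_\infty\to0$. Taylor expansion about the center of the ball gives
\[
\Big|\sum_iu_i\mu_1(X_i)\Big|\le\tfrac12\|u\|_1L^{-1/2}\le\tfrac12\qquad\text{for all }\mu_1\in\ff .
\]

Set $\tgamma=\hgamma+s_0u$. The triangle inequality gives $\sqrt R\le\sqrt{R(\tgamma)}\le\sqrt R+Cs_0$ and $s(\tgamma)\le s+Cs_0$. Moreover, $\|\tgamma\|_2\ge s_0$ and $\|\tgamma\|_\infty\le Cm+s_0\|u\|_\infty=o(s_0)$. The claims follow from \eqref{eq:between}, the boundedness of $R$, and \eqref{eq:be}.

\paragraph{Part (d)}
We first show that
\begin{equation}
\label{eq:shat}
s/m\to\infty\quad\text{implies}\quad\hat s\ge(1-o_P(1))\,s .
\end{equation}
Write $|x|_\gamma^2=\sum_i\hgamma_i^2x_i^2$. The residual vector is $\hat\varepsilon=\varepsilon+u-\Pi\varepsilon$. Here $\Pi$ is an orthogonal projection of rank at most $2k+2$, and $u$ is non-random given the $X_i$. We have $|\Pi\varepsilon|_\gamma\le Cm\|\Pi\varepsilon\|_2=O_P(m)$.

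Let $U=\sum_i\hgamma_i^2u_i\varepsilon_i/|u|_\gamma$, with $U=0$ if $|u|_\gamma=0$. Then $\EE U^2\le Cm^2$, and
\[
|\varepsilon+u|_\gamma^2=|\varepsilon|_\gamma^2+2U|u|_\gamma+|u|_\gamma^2\ge|\varepsilon|_\gamma^2-U^2 .
\]
Finally, the von Bahr--Esseen inequality gives
\[
\EE\big||\varepsilon|_\gamma^2-s^2\big|^{q/2}\le C\sum_i|\hgamma_i|^q\le Cm^{q-2}s^2=o(s^q).
\]
These three bounds prove \eqref{eq:shat}.

For $\alpha<1/2$, the function $l_\alpha$ is continuous, homogeneous of degree one and nondecreasing in its second argument. It satisfies $l_\alpha(\lambda,t)\ge\lambda+z_{1-\alpha}t$, where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)>0$. To prove coverage, it suffices to treat subsequences along which $s/m$ is bounded or tends to infinity.

If $s/m$ is bounded, then $s/s_0\to0$. Since $|b|\le\lambda$, non-coverage requires $|\sum_i\hgamma_i\varepsilon_i|>z_{1-\alpha}s_0$. By Chebyshev's inequality, this has probability tending to zero.

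If $s/m\to\infty$, fix $\delta\in(0,1)$. By \eqref{eq:shat} and \eqref{eq:be}, the coverage probability is at least
\[
\PP\big[|b+sZ|\le l_\alpha(\lambda,(1-\delta)s)\big]-o(1)\ge1-\alpha-2\sup_x|\Phi(x)-\Phi((1-\delta)x)|-o(1).
\]
Letting $\delta\to0$ completes the proof of coverage.

For the length, note that either $\lambda^2\ge R/2$ or $s^2\ge R/C$. Along sample sizes of the second kind, part (a) shows that \eqref{eq:shat} applies. Thus $\max\{\lambda,\hat s\}\ge\sqrt R/C$ with probability tending to one. The floor changes the second argument of $l_\alpha$ by at most $s_0=o(\sqrt R)$. Continuity and homogeneity of $l_\alpha$ give the claim. \qed

\subsection{Proof of Proposition \ref{prop:max}}

The main step is to truncate a function without increasing either its curvature bound or its absolute value at any point.

\begin{lemm}
\label{lemm:trunc}
Let $f\in\ff$ with $f(0)>0$, and put $M=f(0)+|\nabla f(0)|^2/2$. There is $g\in\ff$ with
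\[
g(0)=f(0),\quad\nabla g(0)=\nabla f(0),\quad\sup|g|=M,\quad\min\{f,0\}\le g\le\max\{f,0\}.
\]
\end{lemm}

\begin{proof}
Let $h=\sqrt{2M}$ and $\mathcal Z=\{f=0\}$. For $z\in\mathcal Z$, let $p_z=\theta_z\nabla f(z)$, with $\theta_z\in(0,1]$, be the projection of $\nabla f(z)$ onto the ball of radius $h$. Define
\begin{align*}
L_z(x)&=p_z\cdot(x-z)-\tfrac12|x-z|^2,\qquad U_z(x)=p_z\cdot(x-z)+\tfrac12|x-z|^2,\\
L_0(x)&=f(0)+\nabla f(0)\cdot x-\tfrac12|x|^2=M-\tfrac12|x-\nabla f(0)|^2,
\end{align*}
and set
\[
L=\max\Big\{-M,\ L_0,\ \sup_{z\in\mathcal Z}L_z\Big\},\qquad U=\min\Big\{M,\ \inf_{z\in\mathcal Z}U_z\Big\}.
\]
Both functions take values in $[-M,M]$. The function $L+|x|^2/2$ is convex, and $U-|x|^2/2$ is concave. Taylor's inequality gives $L_0\le f$ and $L_z\le\theta_zf\le U_z$. Therefore
\begin{equation}
\label{eq:signs}
L\le\max\{f,0\},\qquad U\ge\min\{f,0\}.
\end{equation}

\emph{Step 1: $L\le U$.} We must compare $L_z$ or $L_0$ with $U_y$, for $y,z\in\mathcal Z$. Write the lower paraboloid as $(\rho^2-|x-u|^2)/2$ and the upper one as $(|x-u'|^2-\rho'^2)/2$. Here $(\rho,u)$ is either $(|p_z|,z+p_z)$ or $(h,\nabla f(0))$, and $(\rho',u')=(|p_y|,y-p_y)$. Minimizing their difference shows that they are ordered if and only if
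\begin{equation}
\label{eq:wells}
|u-u'|\ge\sqrt{2\rho^2+2\rho'^2}.
\end{equation}

Replace the projection radius $h$ in the definitions of $p_y$ and $p_z$ by $t\ge h$. For large $t$, \eqref{eq:wells} holds because $f$ lies between the two paraboloids. Now decrease $t$ to $h$ at unit speed. There are two cases in which something changes.
\begin{itemize}
\item If exactly one of $u,u'$ is moving, the left side of \eqref{eq:wells} falls at speed at most one. The right side is $\sqrt{2t^2+2r^2}$ for a fixed $r\le t$, and falls at speed at least one.
\item If both are moving, the left side falls at speed at most two. The right side is $2t$, and falls at speed two.
\end{itemize}
Thus \eqref{eq:wells} still holds at $t=h$.

\emph{Step 2: imposing the signs.} Let
\[
\tilde L=\max\{L,\min\{f,0\}\},\qquad\tilde U=\min\{U,\max\{f,0\}\}.
\]
Step 1 and \eqref{eq:signs} give $\tilde L\le\tilde U$.

We claim that $\tilde L+|x|^2/2$ is convex. Near a point outside $\mathcal Z$, it is a maximum of two convex functions. At $z\in\mathcal Z$ we have $L(z)\ge L_z(z)=0$, so the convex function $L+|x|^2/2$ touches it from below. Hence $\tilde L+|x|^2/2$ is continuous and has a local supporting affine function at every point.

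Any such function is convex. Indeed, suppose it exceeded a chord along some segment. At the first point where the excess is maximal, local support would force the excess to be locally constant, which is impossible. In the same way, $\tilde U-|x|^2/2$ is concave.

\emph{Step 3: insertion.} This is Ilmanen's lemma; we include the argument to track the constant. The function $\Psi=\tilde U+|x|^2/2$ satisfies
\[
\Psi(x+y)+\Psi(x-y)-2\Psi(x)\le2|y|^2 .
\]
Its convex envelope $\Psi^*(x)$ is the infimum of $\sum_jt_j\Psi(x_j)$ over convex combinations $x=\sum_jt_jx_j$. It lies between $\tilde L+|x|^2/2$ and $\Psi$. Translating all the $x_j$ by $\pm y$ shows that $\Psi^*$ obeys the same bound on second differences.

Hence $g=\Psi^*-|x|^2/2$ is continuous and satisfies $|g(x+y)+g(x-y)-2g(x)|\le|y|^2$. By mollification, $g\in\ff$. From $\tilde L\le g\le\tilde U$ we obtain $|g|\le M$, $\min\{f,0\}\le g\le\max\{f,0\}$ and $g\ge L_0$. Since $L_0(0)=f(0)$, the last inequality is an equality at $0$, which gives the value and gradient of $g$ there. Finally, $\sup g\ge\max L_0=M$.
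\end{proof}

Now take $f$ from \eqref{eq:dual}. Apply \eqref{eq:vi} to the pair obtained by replacing $f_w$ with zero. This gives $f_w(0)\ge\lambda\sum_{W_i=w}f_w(X_i)^2/v_i$. The right side is positive because the $a_i$ in arm $w$ sum to one.

We may therefore apply Lemma \ref{lemm:trunc} to each $f_w$. The resulting pair $g$ has $T(g)=T(f)$, so \eqref{eq:vi} gives $\langle f,f-g\rangle\le0$. Every term of this sum is nonnegative, and is zero only if $g$ and $f$ agree at that observation. They thus agree at all observations. Hence $g$ also satisfies \eqref{eq:dual}--\eqref{eq:vi}, and it has the required properties. \qed

\subsection{Proof of Theorem \ref{theo:rates}}

The bounds on $\Delta$ follow from those on $N$ by \eqref{eq:be}. By enlarging $C$, we may assume that $n$ is large.

For $n^{-1/d}\le\rho\le1$, let $E(\rho)$ be the event that $rD_{wj}$ contains at least $\kappa nr^d/2$ observations from arm $w$, for all $w$, $j$ and $r\in\{1,1/2,1/4,\dots\}$ with $r\ge\rho$. Chernoff's inequality and a union bound give
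\[
\PP[E(\rho)^c]\le C\exp(-n\rho^d/C).
\]
On $E(\rho)$, each arm affinely spans $\RR^k$, so $R<\infty$.

Take $f$ from Proposition \ref{prop:max}. Let $w$ be the arm with the larger value of $\sup|f_w|$, and write this value as $h^2/2$. Then $\lambda\le\sqrt R\le T(f)\le h^2$. By \eqref{eq:dual} and $\|a\|_2^2\ge1/n$,
\begin{equation}
\label{eq:smallh}
\|a\|_\infty\lesssim\lambda h^2\le h^4,\qquad N\gtrsim\frac1{nh^8}.
\end{equation}

We claim that there is a constant $\theta>0$ such that, on $E(\rho)$,
\begin{equation}
\label{eq:largeh}
h\ge2\rho/\theta\quad\text{implies}\quad N\gtrsim nh^d,\quad\|a\|_\infty\gtrsim\lambda h^2,\quad nh^{d+4}\lesssim1 .
\end{equation}

To prove this, enlarge the balls $D_{wj}$ slightly to closed balls $D_j^+$ that still avoid $0$ and are not all met by one hyperplane. By compactness, there is $\eta>0$ such that every affine function $\ell$ satisfies $|\ell|\ge\eta(|\ell(0)|+|\nabla\ell|)$ throughout at least one $D_j^+$.

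Proposition \ref{prop:max} gives $f_w(0)+|\nabla f_w(0)|^2/2=h^2/2$, with $f_w(0)>0$. In particular, $|\nabla f_w(0)|\le h$. For $r\le h$ it follows that
\[
f_w(0)+r|\nabla f_w(0)|\ge\frac rh\big(f_w(0)+h|\nabla f_w(0)|\big)\ge\frac{rh}2 .
\]
Take $\ell(y)=f_w(0)+r\nabla f_w(0)\cdot y$, which differs from $f_w(ry)$ by $O(r^2)$ on the balls. If $\theta\le1$ is small enough, then for each $r\le\theta h$ there is a $j$ with
\begin{equation}
\label{eq:plateau}
|f_w|\ge\eta rh/4\quad\text{on }rD_j^+ .
\end{equation}
In particular, $f_w$ has constant sign on this ball.

Let $r$ be the largest element of $\{1,1/2,\dots\}$ with $r\le\theta h$. Then $r\ge\rho$. Fix a nonnegative $\psi_j\in\ff$ that is supported in $D_j^+$ and positive on $D_{wj}$. Let $g_w(x)=r^2\psi_j(x/r)$ and $g_{1-w}=0$. Since $T(g)=0$, applying \eqref{eq:vi} to $\pm g$ gives
\[
1\ge|\langle f,g\rangle|\gtrsim nr^d\cdot rh\cdot r^2 .
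\]
If $\theta h\ge1$, then $r=1$ and this is impossible for large $n$. Thus $\theta h/2<r\le\theta h$, and $nh^{d+4}\lesssim1$. By \eqref{eq:plateau}, at least a constant multiple of $nh^d$ observations have $|a_i|\gtrsim\lambda h^2$. With \eqref{eq:smallh}, this proves \eqref{eq:largeh}.

\paragraph{Part (a)}
Take $\rho=n^{-2/(8+d)}$, so that $n\rho^d=1/(n\rho^8)=N_*$. Use \eqref{eq:largeh} if $h\ge2\rho/\theta$, and \eqref{eq:smallh} otherwise.

\paragraph{Part (b)}
Let $r_*=n^{-1/(4+d)}$, so that $nr_*^d=r_*^{-4}=N_*$. Outside an event of probability $e^{-N_*/C}$, at most $2\kappa'N_*$ observations have $|X_i|\le r_*$. A pair of bumps in $\ff$ supported in this ball, with height of order $r_*^2$ at $0$, then has $\|g\|\lesssim1$. By \eqref{eq:modulus}, $h^4\ge R\gtrsim r_*^4$.

We may thus apply \eqref{eq:largeh} with $\rho$ a small constant multiple of $r_*$. It gives $h\asymp r_*$ and $N\gtrsim N_*$. Moreover, $\lambda=R/T(f)\gtrsim r_*^2$, so $\|a\|_\infty\gtrsim r_*^4$. Since $\|a\|_2^2\lesssim R\lesssim r_*^4$, we also have $N\lesssim N_*$.

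\paragraph{Part (c)}
Fix $K\ge1$ and take $\rho=Kn^{-1/8}$. On $E(\rho)$, if $h\ge2\rho/\theta$, then $N\gtrsim K^8$. Otherwise $\lambda\le h^2=o(1)$ and $\|a\|_\infty^2\lesssim K^8/n$.

In the second case, let $w'$ be the arm that does not contain the point $0$. Fix $r>0$. Test the bias with a nonnegative bump in arm $w'$ that is supported in $\{|x|\le r\}$ and is maximal at $0$. Since $\lambda=o(1)$, this gives
\[
\sum_{W_i=w',\,|X_i|\le r}|a_i|\ge1-o(1).
\]
Put $\pi_r=\PP[|X_i|\le r,\,W_i=w']$. The Cauchy--Schwarz inequality and the law of large numbers give $n\|a\|_2^2\ge(1-o_P(1))/\pi_r$. Hence $N\gtrsim(1-o_P(1))/(K^8\pi_r)$.

As $\pi_r\to0$ when $r\to0$, we can choose $r$ with $\pi_r\le K^{-16}$. Then $\limsup_n\PP[N<K^8/C]\le Ce^{-K^8/C}$. Letting $K\to\infty$ proves the claim. \qed

\subsection{Proof of Theorem \ref{theo:sharp}}

\paragraph{A configuration with five atoms}
Let $e_1$ be the first coordinate vector, and let $\epsilon\to0$. Choose a compactly supported $G:[0,\infty)\to\RR$ with 1-Lipschitz derivative such that $G(t)=t^2/2-1/8$ on $[0,3/2]$. One can continue this parabola linearly and then multiply by a sufficiently slow cutoff. Define
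\[
g_1(x)=\epsilon^2G\big(|x/\epsilon-\tfrac32e_1|\big),\qquad g_0(x)=g_1(-x).
\]
The Hessian eigenvalues are $G''(t)$ and $G'(t)/t$, so $g\in\ff^2$. Both functions are supported in a ball $\{|x|\le C_0\epsilon\}$, and
\[
g_1(0)=\epsilon^2,\qquad g_1(\epsilon e_1/2)=3\epsilon^2/8,\qquad g_1(\epsilon e_1)=g_1(2\epsilon e_1)=0 .
\]

Suppose that the sample contains
\begin{itemize}
\item at least $H$ observations at each of the four \emph{heavy} points $\pm\epsilon e_1$, $\pm2\epsilon e_1$;
\item $K\ge1$ observations at the \emph{light} point $\epsilon e_1/2$; and
\item $J$ other observations with $|X_i|\le C_0\epsilon$.
\end{itemize}
Suppose also that $H\epsilon^4\to\infty$ and $(K+J)\epsilon^4\to0$. Then $\|g\|\le\frac38\epsilon^2\sqrt{K+CJ}\to0$. Let $a_*$ be the common weight of the observations at the light point. We show that
\begin{equation}
\label{eq:atoms}
a_*\ge\big(\tfrac34-o(1)\big)\epsilon^4,\qquad
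s\le\big(\tfrac34+o(1)\big)\epsilon^4\sqrt{K+CJ}+\sqrt{10/H}.
\end{equation}

Consider comparison weights that, in each arm, spread a total of $2$ evenly over the nearer heavy point and $-1$ over the farther one. Their worst-case bias is at most $2\epsilon^2$, and their squared norm is at most $10/H$. Therefore
\begin{equation}
\label{eq:compare}
\lambda^2\le R\le4\epsilon^4+10/H,\qquad T(f)\le2\epsilon^2+\sqrt{10/H}\,\|f\| .
\end{equation}
Here $s=\lambda\|f\|$ and $T(g)=2\epsilon^2$. Combining \eqref{eq:compare} with the two forms of \eqref{eq:vi} gives
\[
s\le\lambda\|g\|+\sqrt{10/H},\qquad\lambda\ge2\epsilon^2-s\|g\| .
\]
Thus $s=o(\epsilon^2)$, $\lambda=(2+o(1))\epsilon^2$ and $\|f\|\to0$. The bound on $s$ in \eqref{eq:atoms} follows.

At the heavy points of arm $w$, we have $|f_w|\le\|f\|/\sqrt H=o(\epsilon^2)$. The curvature bound then gives $f_w(0)\le(1+o(1))\epsilon^2$ for both $w$. Since $T(f)\ge\lambda$, in fact $f_1(0)=(1+o(1))\epsilon^2$. Using the curvature bound again,
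\[
f_1(\epsilon e_1/2)\ge\frac{f_1(0)+f_1(\epsilon e_1)}2-\frac{\epsilon^2}8=\big(\tfrac38+o(1)\big)\epsilon^2 .
\]
As $a_*=\lambda f_1(\epsilon e_1/2)$, this proves \eqref{eq:atoms}.

Below, $\nu_\epsilon$ is the uniform law on the four heavy points. The variable $\xi$ equals $\sqrt3$ with probability $1/4$, and $-1/\sqrt3$ otherwise. It has mean zero, variance one and $\EE\xi^3=2/\sqrt3$.

\paragraph{Part (a)}
Let $\epsilon=n^{-2/(8+d)}$. For large $n$, set
\[
P_n=\big(\tfrac34-\epsilon^d\big)P^\circ+\tfrac14\nu_\epsilon+\epsilon^d\delta_{\epsilon e_1/2}.
\]
If $d<8$, then $H\ge n/20$, $K\asymp N_*$ and $J\lesssim N_*$ with probability tending to one. If $d=8$, then $H\ge n/20$, $K=1$ and $J=0$ with probability bounded away from zero.

In both cases the conditions for \eqref{eq:atoms} hold, and $1/n=\epsilon^8N_*$. Hence $\vartheta=a_*/s$ satisfies $1/C\le K\vartheta^2\le1$. It follows that $N\le\vartheta^{-2}\le CN_*$.

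Let the errors be distributed as $\xi$ at the light point and as $\nn(0,1)$ elsewhere. The standardized error $S=\sum_i\hgamma_i\varepsilon_i/s$ has conditional characteristic function
\[
\phi(t)=e^{-t^2/2}\Big(e^{\vartheta^2t^2/2}\,\EE e^{\mathrm i\vartheta t\xi}\Big)^K .
\]
If $K\to\infty$, Taylor expansion gives, uniformly over $t\in[0,1]$,
\[
\operatorname{Im}\phi(t)=-\tfrac16e^{-t^2/2}K\vartheta^3t^3\,\EE\xi^3+O(1/K).
\]
If $K=1$, direct calculation gives $\operatorname{Im}\phi(t)=-e^{-(1-\vartheta^2)t^2/2}\sin^3(\vartheta t/\sqrt3)$.

Let $\psi(x)=\int p(t)\sin(tx)\,dt$, where $p$ is a smooth density supported in $[1/2,1]$. In either case, $|\EE\psi(S)|\gtrsim K^{-1/2}$. On the other hand, $\EE\psi(Z)=0$ and $\psi'$ is integrable. Integration by parts gives $|\EE\psi(S)|\le\Delta\int|\psi'|$, so $\Delta\gtrsim N_*^{-1/2}$.

\paragraph{Part (b)}
Fix $d'\in(8,d)$. Given integers $n_j$, set $\epsilon_j=n_j^{-1/d'}$ and $p_j=\epsilon_j^{(d'-8)/2}$. Let $n_j$ grow fast enough that
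\[
\bar p:=\sum_j(p_j+n_j^{-1})\le\tfrac12,\qquad\frac{\epsilon_j}{\epsilon_{j-1}}\to0,\qquad n_j\sum_{l>j}(p_l+n_l^{-1})\to0 .
\]
Define
\[
P=(1-\bar p)P^\circ+\sum_j\big(p_j\nu_{\epsilon_j}+n_j^{-1}\delta_{\epsilon_je_1/2}\big).
\]

Take $n=n_j$ and $\epsilon=\epsilon_j$. For large $j$, the atoms at coarser scales lie outside $\{|x|\le C_0\epsilon\}$. With probability tending to one, no atom at a finer scale is sampled. Since $n\epsilon^d\to0$, the same is true of the part of $P^\circ$ in this ball. Thus, with probability tending to one, $J=0$ and $H\ge n_jp_j/5$, which implies $H\epsilon^8\to\infty$. Moreover, $\PP[K=1]\to1/e$.

On the intersection of these events, \eqref{eq:atoms} gives $a_*/s\to1$ and $s\asymp\epsilon^4$. Hence $N\to1$ there, and \eqref{eq:cond} fails.

Let all errors be distributed as $\xi$. On the same event, the standardized error $S$ equals the error at the light point plus $o_P(1)$. Every limit law of $S$ therefore has an atom of mass at least $1/(4e)$ at $\sqrt3$, and is not Gaussian.

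Finally, take $(\mu_0,\mu_1)=(g_0,-g_1)$, which does not depend on the sample. On the same event, $b\ge2\epsilon^2-s\|g\|$, while \eqref{eq:compare} gives $\lambda\le2\epsilon^2+o(\epsilon^6)$. So $b=\lambda-o(s)$. Since $\lambda/s\to\infty$, we also have
\[
l_{0.05}(\lambda,s)=\lambda+(z_{0.95}+o(1))\,s .
\]
Because $z_{0.95}<1.65<\sqrt3$, the interval misses $\tau(c)$ with probability at least $1/(4e)-o(1)$. \qed

\end{document}
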